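# How Much History Replaces an Oracle? The Exact Power of Hit Certification for New Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative design needs batches of candidates that are certified, before any experiment, to contain a hit for a new input such as a protein pocket. ConfHit proposed to obtain such certificates from historical assays and a density ratio. Its theory does not cover candidates that share an input absent from the history, and its test can fail in that setting. We determine what can be certified there.

Suppose that the history has $n$ inputs with $m$ labeled candidates each, collected under covariate shift. If the generator has hit rate at least $\theta$ on every input, the best power of a distribution-free level-$\alpha$ procedure is
$$\min\{1,\ \alpha\cosh^2(D\operatorname{artanh}\sqrt\theta)\}+o(1).$$
The *effective depth* $D\le m$ is given by an explicit variational formula in $n$, $m$ and the law of the density ratio. We also give a finite-sample valid procedure that adapts to the unknown distribution of hit rates, together with a matching local lower bound on its power and batch size.

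## 1 Introduction

A conditional generative model proposes candidates for a given input, and an expensive assay decides which of them are hits. Conformal methods can guarantee that a batch contains a hit, provided that an oracle labels generated candidates on calibration inputs (Quach et al., 2024; Kladny et al., 2025). ConfHit (Laghuvarapu, Jin and Sun, 2026) replaces this oracle by reweighted historical assays. This raises a basic question:

> *How much historical data is needed to certify that a batch generated for a new input contains a hit?*

The question has three difficulties.

(i) *Shared input.* All candidates in a batch are designed for one input, so they can fail together. ConfHit's theorems assume that the candidates are i.i.d. from a law with a density relative to the historical law. For a new input, the law of the input–candidate pair has no such density.

(ii) *Rare hits.* The required batch can be much larger than the number of labels on any past input.

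(iii) *Distribution shift.* The generator's hits may lie where the history is thinnest.

We study ConfHit's two tasks under these conditions:

1. *Certification.* How often can a valid procedure certify a batch when the generator is good?
2. *Design.* How short can the certified prefix of generated candidates be?

Our contributions are as follows.

- We find the exact asymptotic minimax power over all valid procedures (Theorem 1). The history enters through one number, the effective depth.
- We show that with one label per input, a batch can be certified no more strongly than its best member (Proposition 3).
- We give one finite-sample valid algorithm for both tasks, and a matching local lower bound at each distribution of hit rates (Theorem 5).
- We show that, for deep histories, a multiplicative error in the density ratio costs only a constant factor in depth (Corollary 6).

**Related Work.** Weighted conformal prediction is due to Tibshirani et al. (2019). Lee et al. (2024) treat batches of independent test points by rejection sampling, which we also use. The limits of distribution-free inference with nonatomic inputs, and the value of repeated measurements, are studied by Barber (2020) and Lee et al. (2023).

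The closest results concern the estimation of pass@$N$ without distribution shift. Singh and Singh (2026) describe what $m$ labels per input identify. Zhang, Wen and Chen (2026) prove that consistent estimation is possible exactly when $N=o(\min\{m^2,m\log n\})$, and they determine the exponent of the risk up to constant factors. These scales appear earlier in approximate inclusion–exclusion (Linial and Nisan, 1990) and in binomial mixtures (Vinayak et al., 2019).

We borrow Chebyshev moment matching from this literature (see also Wu and Yang, 2019), the use of complex analysis in lower bounds from Polyanskiy et al. (2017), and optimization over a confidence set of mixing laws from Ignatiadis and Wager (2022). The new results are the exact power, its dependence on the shift, and the local optimality of one adaptive procedure. The shift also creates a scaling regime that is absent without it.

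## 2 Problem Formulation

**Data and distributions.** Inputs follow a nonatomic law, which we take to be uniform on $[0,1]$. Given an input $c$, historical candidates follow $p(\cdot\mid c)$ and generated candidates follow $q(\cdot\mid c)$. A candidate $x$ is a hit ($Y=1$) with unknown probability $\mu(c,x)$, independently across assays. The history consists of $n\ge2$ independent inputs, each with $m\ge1$ independent labeled candidates from $p$. The generator's *hit rate* is
$$r(c)=\int\mu(c,x)\,q(dx\mid c).$$

Both kernels are known, and $w=dq/dp$ is at most $B$. Write $W=w(c,X)$ for $X\sim q(\cdot\mid c)$, so that $\mathbb E[1/W]\le1$. We call the law of $W/B$ the *shape* of the shift. We assume that it is the same for every $c$ and has $1$ in its support. This holds, for example, if the generator keeps the top $1/B$ fraction of $p$ under a property predictor without ties, or the best of several draws.

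In all limits, $\alpha\in(0,1)$ and the shape are fixed, while $n$, $m$ and $B$ may vary. Section 3.3 treats estimated and input-dependent shifts.

**Guarantees.** A procedure sees the history and an independent new input $C$. It may randomize, sample from the generator and use any fixed predictor. It returns a finite list $S$ of candidates, where $S=\emptyset$ means abstention. It is *valid* if
$$\mathbb P_\mu(S\ne\emptyset\text{ and }S\text{ contains no hit})\le\alpha\qquad\text{for every }\mu.$$
This is ConfHit's design guarantee. The *power* is $\mathbb P_\mu(S\neq\emptyset)$. For $0<\theta<1$, define
$$\mathrm{Pow}(\theta)=\sup_{\text{valid procedures}}\ \inf_{\mu:\ r(c)\ge\theta\ \forall c}\ \mathbb P_\mu(S\neq\emptyset).$$
Certifying at random gives power $\alpha$.

A *prefix procedure with budget $N$* draws $N$ i.i.d. candidates from $q(\cdot\mid C)$ and returns an initial segment of them. ConfHit is of this form.

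## 3 Method

### 3.1 Certification: the effective depth

For a bounded function $h\ge0$, put
$$\|h\|^2=\mathbb E[h(W)^2],\qquad \Lambda(h)=\log\Big(1+\mathbb E\Big[\frac{\sinh^2h(W)}{W}\Big]\Big).$$
The *effective depth* of the history is
$$D=\inf_{\|h\|>0}\ \frac{\log n+m\Lambda(h)}{2\|h\|}.\tag{1}$$

**Theorem 1 (Exact power).**

(i) *For all $n$, $m$ and $\theta$, we have $\mathrm{Pow}(\theta)\le\alpha\cosh^2(m\operatorname{artanh}\sqrt\theta)$. This remains true if an oracle labels $m$ adaptively chosen candidates at each historical input.*

(ii) *Let $n\to\infty$. Let $m$, $B$ and $\theta$ vary arbitrarily, subject to either $\log B=o(\log n)$ or $D\to\infty$. Then*
$$\mathrm{Pow}(\theta)=\min\big\{1,\ \alpha\cosh^2\big(D\operatorname{artanh}\sqrt\theta\big)\big\}+o(1).\tag{2}$$

The proof is in Appendix B.6. For a fixed shift, (2) holds uniformly in $m$ and $\theta$. A finite, shifted history is thus worth as much as $D$ oracle calls on each of infinitely many inputs.

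**Proposition 2 (Scaling regimes).** *Let $\lambda=B\log n/m$. Then*
$$\min\Big\{m,\frac{\log n}{\log(4\max\{\lambda,1\})}\Big\}\le D\le m.$$
*If $\lambda\to0$, then $D\sim\sqrt{m\log n/B}$. If $\lambda\to\infty$, then $D\sim\min\{m,\ \log n/\log\lambda\}$.*

The regime $D\sim\log n/\log\lambda$ occurs only under a strong shift. In it, further labels per input have almost no value.

For deep histories ($\lambda\to0$), the power tends to one exactly when
$$m\ge(1-o(1))\,\frac{B\operatorname{arccosh}^2(\alpha^{-1/2})}{\theta\log n}.$$
At $\alpha=0.1$ the threshold is about $3.31\,B/(\theta\log n)$.

Part (i) applies at every sample size. For $\alpha=0.1$ and $\theta=0.01$, five labels per input give power below $0.13$, and full power needs at least $19$. With one label per input, a stronger statement holds at every instance.

**Proposition 3.** *If $m=1$, every valid procedure satisfies, for every $\mu$,*
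$$\mathbb E_\mu\Big[\mathbf 1\{S\ne\emptyset\}\Big(1-\max_{x\in S}\mu(C,x)\Big)\Big]\le\alpha.$$

The guarantee would therefore survive if all but the best member of the batch were deleted.

### 3.2 Design: an adaptive procedure

**Stratification.** Fix $\varepsilon\in(0,1/6)$. Cut the range of $W/B$ into the intervals $((1+\varepsilon)^{-l-1},(1+\varepsilon)^{-l}]$ for $0\le l<L$, and a bottom interval $(0,(1+\varepsilon)^{-L}]$. Choose $L$ so that $(1+\varepsilon)^{-L}\le\varepsilon/2$ and the bottom interval has at most $\varepsilon$ times the probability of the top one.

The intervals of positive probability are the *strata* $1,\dots,J$. Their probabilities $q_j$ depend only on $\varepsilon$ and the shape. Let $w_j$ be $B$ times the right endpoint of stratum $j$, and let $p_j=q_j/w_j$.

Retain a historical candidate in stratum $j$ with probability $w/w_j$, and discard those with $w=0$. Each candidate is then retained in stratum $j$ with probability $p_j$. Given this event, it is a hit with probability $u_j(c)$, the generator's hit rate in that stratum. Thus $r=\sum_jq_ju_j$.

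**Chebyshev moments.** Let $T_k$ be the Chebyshev polynomial of degree $k$. For $\nu\in\mathbb N_0^J$, put
$$T_\nu(u)=\prod_jT_{\nu_j}(1-2u_j),\qquad |\nu|_*^2=\sum_j\nu_j^2/q_j.$$
Let $s=1-6\varepsilon$ and $\mathcal N=\{\nu:|\nu|_*\le sD\}$.

**Lemma 4.** *Suppose that $D\ge D_0:=2\varepsilon^{-3}\sum_jq_j^{-1}$. For each $\nu\in\mathcal N$ there is an explicit statistic $Z_\nu$ of one input's record such that, for every $u\in[0,1]^J$,*
$$\mathbb E[Z_\nu\mid u]=T_\nu(u),\qquad \mathbb E[Z_\nu^2\mid u]\le\sigma^2:=2\varepsilon^{-J}n^{1-\varepsilon}.$$

The ellipsoid $\mathcal N$ omits many moments of total degree below $sD$, but those are not needed. Write $u_j=\sin^2\varphi_j$. Small hit rates satisfy $r\approx\sum_jq_j\varphi_j^2$, and a band-limited function of this radius has its spectrum in an ellipsoid.

**Algorithm 1** (level $\alpha$, budget $N$, accuracy $\varepsilon$)

1. Abstain if $D<D_0$. Otherwise, average each $Z_\nu$ over the $n$ inputs to get $\bar Z_\nu$.
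2. Put $\delta=\alpha n^{-\varepsilon/2}$. Let $\mathcal K$ be the set of probability laws $G$ on $[0,1]^J$ with
$$\frac1{|\mathcal N|}\sum_{\nu\in\mathcal N}\Big(\bar Z_\nu-\int T_\nu\,dG\Big)^2\le\frac{\sigma^2}{n\delta}.$$
3. For $1\le k\le N$, put $U_k=\sup_{G\in\mathcal K}\int(1-\sum_jq_ju_j)^k\,dG$. Put $U_k=1$ if $\mathcal K$ is empty.
4. Return the first $k$ generated candidates, for the least $k$ with $U_k\le\alpha-\delta$. If there is no such $k$, return all $N$ with probability $(\alpha-\delta)/U_N$, and otherwise abstain.

**Optimality.** We describe an instance by the law $\Pi$ of $t=D\sqrt{r(C)}$ on the compact space $[0,\infty]$. For $s,\kappa>0$, define
$$\rho_s(\Pi,\kappa)=\max\Big\{\int e^{-\kappa t^2}d\Pi'\ :\ \int_{[0,\infty)}\cos(2\xi t)\,d(\Pi'-\Pi)=0\ \text{ for all }\xi\in[0,s]\Big\},\tag{3}$$
where $\Pi'$ ranges over probability laws on $[0,\infty]$.

**Theorem 5 (Validity and local optimality).** *Algorithm 1 is valid for all $n$, $m$ and $N$. Moreover, let $n,D\to\infty$ and $N/D^2\to\kappa\in(0,\infty)$, and fix a law $\Pi$.*

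(i) *Let $s=1-6\varepsilon$. Along every sequence $\mu_n$ with $D\sqrt{r(C)}\Rightarrow\Pi$, the power of Algorithm 1 has limit inferior at least $\min\{1,\alpha/\rho_s(\Pi,\kappa)\}$. If $\kappa'<\kappa$ and $\rho_s(\Pi,\kappa')<\alpha$, it certifies a batch of size at most $\lceil\kappa'D^2\rceil$ with probability tending to one.*

(ii) *Let $s>1$. For every sequence of valid prefix procedures with budget $N$, there is a sequence $\mu_n$ with $D\sqrt{r(C)}\Rightarrow\Pi$ along which the power has limit superior at most $\alpha/\rho_s(\Pi,\kappa)$.*

Here $\alpha/0=\infty$. The two bounds meet as $s\to1$ whenever the monotone function $s\mapsto\rho_s(\Pi,\kappa)$ is continuous at $1$. The budget needed for full power is then determined by where $\rho_1(\Pi,\kappa)$ falls to $\alpha$. The algorithm does not use $\Pi$.

The batches can be nearly as short as with full knowledge. Suppose that $n,D\to\infty$, that $r\ge\theta$, and that $D\sqrt\theta\to\tau<\infty$ with $\alpha\cosh^2\tau>3/2$. For small $\varepsilon$, the budget $\lceil\theta^{-1}\log(3/\alpha)\rceil$ gives power tending to one (Appendix B.6). A user who knows that $\mu\equiv\theta$ still needs about $\theta^{-1}\log(1/\alpha)$ candidates.

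### 3.3 Robustness to density ratio estimation

**Corollary 6.** *Drop the assumptions that $p$ is known and that the shape is common to all inputs. Suppose that a fixed estimate satisfies $w/\Gamma\le\hat w\le\Gamma w$ and $\hat w\le\hat B$, where $\hat B\ge\Gamma$. If $n\to\infty$ and $m/\log n\to\infty$, there is a valid procedure whose power on $\{r\ge\theta\}$ is at least*
$$\min\Big\{1,\ \alpha\cosh^2\sqrt{\theta m\log n/(\Gamma\hat B)}\Big\}-o(1).$$

With $\hat B=\Gamma B$, the error in the weights multiplies the depth threshold of Section 3.1 by at most $\Gamma^2$. The error does not compound over the batch.

## 4 Conclusion

Historical assays can replace an oracle, and the effective depth (1) measures how well they do so. More inputs help only logarithmically. No number of inputs compensates for a depth much smaller than $\theta^{-1/2}$.

**Limitations.** Validity, Theorem 1(i) and Proposition 3 hold in finite samples. The optimality statements are asymptotic, and convergence may be slow. We assume bounded weights and equal depths, and we allow labels to be random given $(c,x)$. The lower bound on batch size concerns prefix procedures, whereas Theorem 1 covers all procedures. Structural assumptions that link different inputs could allow greater power.

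## A Additional discussion

Exact weights do not by themselves make a permutation test valid for a shared input. Take $m=1$, $p=q$ and $\mu\equiv0$. Apply ConfHit's sum-of-predictions test with the predictor $\mathbf 1\{c>\eta\}$ and a fixed number, at least $1/\alpha$, of random permutations.

With probability $1-\eta$, all $N$ test predictions equal one. As $n\to\infty$, a random permutation matches this score with probability tending to $(1-\eta)^N$. For large $N$, the test therefore certifies with probability close to $1-\eta$, although no hit exists. This does not contradict ConfHit's theorems, because their sampling assumption fails here.

## B Technical proofs

We repeatedly use that $z\mapsto\sinh^2\sqrt z$ is convex and that $\sinh x/x$ is increasing on $(0,\infty)$.

### B.1 Proof of Proposition 2

Taking $h$ constant and large gives $D\le m$. For any $h$ with $y=\|h\|$, Jensen's inequality gives $\Lambda(h)\ge\log(1+\sinh^2y/B)$.

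Let $\lambda'=\max\{\lambda,1\}$ and $k=\min\{m,\log n/\log(4\lambda')\}$. Since $k\le m$ and $k\le\log n$, concavity of the logarithm gives
$$m\Lambda(h)\ge k\log\Big(1+\frac{m\sinh^2y}{kB}\Big)\ge k\log\frac{\cosh^2y}{\lambda'}\ge2ky-\log n.$$
Hence $D\ge k$.

If $\lambda\to\infty$, take $h\equiv y$ with $\sinh^2y=\lambda/\log\lambda$. The finite constant $\mathbb E[B/W]$ depends only on the shape, so $m\Lambda(h)=o(\log n)$. Since $2y\sim\log\lambda$, this gives the matching upper bound.

If $\lambda\to0$, concavity gives $m\Lambda(h)\ge(m/B)\log\cosh^2y$. Therefore
$$D\ge\frac mB\inf_{y>0}\frac{\lambda+\log\cosh^2y}{2y}\sim\frac mB\sqrt\lambda.$$
For the upper bound, let $A=\{W>(1-\eta)B\}$ and $h=\sqrt{\lambda/\mathbb P(A)}\,\mathbf 1_A$. Then (1) is at most $(1+o(1))\log n/((1-\eta)\sqrt\lambda)$. Let $\eta\to0$. ∎

### B.2 Stratification preserves the effective depth

For $g\in[0,\infty)^J$, put $\|g\|^2=\sum_jq_jg_j^2$ and $\Lambda_\varepsilon(g)=\log(1+\sum_jp_j\sinh^2g_j)$. Define $D_\varepsilon$ by (1) with these quantities. A *step function* is a function that is constant on each stratum and zero where $w=0$.

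**Lemma 7.**

(a) *We have $(1-\varepsilon)D\le D_\varepsilon\le D$.*

(b) *There is a finite set $\mathcal H$ of step functions, depending only on $\varepsilon$ and the shape, with the following properties. The values of each $h\in\mathcal H$ are nonnegative integers with greatest common divisor one. For all $n,m,B$, some $h\in\mathcal H$ and $y>0$ satisfy*
$$\log n+m\Lambda(yh)\le2(1-\varepsilon)^{-3}Dy\|h\|.$$

*Proof.* Given $h$, let $g_j^2$ be the conditional mean of $h^2$ on stratum $j$. Then $\|g\|=\|h\|$. Jensen's inequality and $W\le w_j$ give $\Lambda_\varepsilon(g)\le\Lambda(h)$. Hence $D_\varepsilon\le D$.

Conversely, given $g$, we construct a step function $h$ with
$$\|h\|\ge(1-\varepsilon)\|g\|,\qquad\Lambda(h)\le\Lambda_\varepsilon(g).\tag{4}$$
This proves (a). Write "bot" and "top" for the extreme intervals, with $q_{\rm bot}=0$ if the bottom interval is null.

If $q_{\rm bot}g_{\rm bot}^2\le\varepsilon\|g\|^2$, put $h=0$ on the bottom stratum and $h=g_j/\sqrt{1+\varepsilon}$ on the others. On those strata $1/W\le(1+\varepsilon)/w_j$, and (4) follows.

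Otherwise, put $h=z:=\|g\|/\sqrt{q_{\rm top}}$ on the top stratum and $h=0$ elsewhere. The choice of $L$ gives $g_{\rm bot}\ge z$ and
$$p_{\rm bot}g_{\rm bot}^2\ge2\|g\|^2/B\ge z^2\,\mathbb E[1/W;\ \text{top}].$$
Monotonicity of $\sinh x/x$ gives (4).

For (b), inequality (4) and $D_\varepsilon\le D$ provide a step function $h$ whose ratio in (1) is at most $(1-\varepsilon)^{-2}D$. Put $y=\varepsilon\|h\|$ and $h'=\lfloor h/y\rfloor$. Then $yh'\le h$ and $\|yh'\|\ge(1-\varepsilon)\|h\|$. Also $h'\le1/(\varepsilon\sqrt{q_j})$ on stratum $j$, which leaves finitely many possibilities. Divide $h'$ by the greatest common divisor of its values and rescale $y$. ∎

### B.3 Proof of Lemma 4

For integers $0\le k\le K$, define the Bernstein coefficients $b_{k,K}$ by
$$T_k(1-2u)=\sum_{H=0}^Kb_{k,K}(H)\binom KHu^H(1-u)^{K-H}.$$

**Lemma 8.** *Let $R\sim\mathrm{Beta}(K+1,1)$, and define $\eta\ge0$ by $\cosh^2\eta=1/R$. For every $u\in[0,1]$ and $H\sim\mathrm{Bin}(K,u)$,*
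$$\mathbb E\,b_{k,K}(H)^2\le\mathbb E\,e^{2k\eta}.$$

*Proof.* We use the classical Gaussian representation of the Bombieri norm. Put
$$\Psi(z_1,z_2)=\sum_Hb_{k,K}(H)\binom KHz_1^Hz_2^{K-H}=(z_1+z_2)^KT_k(\zeta),\qquad\zeta=\frac{z_2-z_1}{z_1+z_2}.$$
Let $z_1=\sqrt u\,\xi_1$ and $z_2=\sqrt{1-u}\,\xi_2$, where $\xi_1,\xi_2$ are independent standard complex Gaussians. Orthogonality of monomials gives $\mathbb E|\Psi|^2=K!\,\mathbb E\,b_{k,K}(H)^2$.

The variable $\xi=z_1+z_2$ is standard complex Gaussian. Let $\xi'$ be the orthogonal coordinate, and put $R=|\xi|^2/(|\xi|^2+|\xi'|^2)$. By Cauchy–Schwarz,
$$\frac{|\zeta-1|+|\zeta+1|}2=\frac{|z_1|+|z_2|}{|\xi|}\le R^{-1/2}=\cosh\eta.$$
Thus $\zeta=\cos z$ with $|\operatorname{Im}z|\le\eta$, and $|T_k(\zeta)|\le e^{k\eta}$.

Finally, weight the law by the density $|\xi|^{2K}/K!$. This makes $|\xi|^2$ a $\mathrm{Gamma}(K+1)$ variable and leaves $|\xi'|^2$ an independent exponential variable. So $R$ becomes $\mathrm{Beta}(K+1,1)$. ∎

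**The estimator.** Fix $\nu\in\mathcal N$, and put $a_j=\nu_j/(1-\varepsilon)^2+\varepsilon Dq_j$. The triangle inequality gives $|a|_*\le(1-\varepsilon)^3D$. By Lemma 7(a) and Cauchy–Schwarz, for all $g\ge0$,
$$2(1+\varepsilon)\langle a,g\rangle\le2(1-\varepsilon)D_\varepsilon\|g\|\le(1-\varepsilon)\big(\log n+m\Lambda_\varepsilon(g)\big).\tag{5}$$
It follows that $2\langle a,g\rangle-m\Lambda_\varepsilon(g)$ attains a maximum on $[0,\infty)^J$. Every coordinate of a maximizer $g$ is positive, because $a_j>0$ and $\partial_j\Lambda_\varepsilon$ vanishes at $g_j=0$. Stationarity gives
$$a_j=M_j\tanh g_j,\qquad M_j:=mp_j\cosh^2(g_j)\,e^{-\Lambda_\varepsilon(g)}.$$

Let $K_j$ be the number of candidates retained in stratum $j$, and let $H_j$ be the number of hits among them. Put $\ell(x)=\log\cosh^2x$ and
$$\Theta=\exp\Big(\sum_jK_j\ell(g_j)-m\Lambda_\varepsilon(g)\Big).$$
Tilting the multinomial law of $K$ by $\Theta$ gives a multinomial law $\tilde{\mathbb P}$ with means $M_j$.

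Let $E=\{|K_j-M_j|\le\varepsilon M_j\text{ for all }j\}$. Since $M_j\ge\varepsilon Dq_j$, Chebyshev's inequality and $D\ge D_0$ give $\tilde{\mathbb P}(E)\ge1/2$. On $E$ we have $K_j\ge\nu_j$, so we may define
$$Z_\nu=\frac{\Theta\,\mathbf 1_E}{\tilde{\mathbb P}(E)}\prod_jb_{\nu_j,K_j}(H_j).$$
Given $K$, the $H_j$ are independent $\mathrm{Bin}(K_j,u_j)$ variables. Hence $\mathbb E[Z_\nu\mid u]=T_\nu(u)$.

**The second moment.** Put $A_j=2a_jg_j-M_j\ell(g_j)$. The tangent inequality for the convex function $\ell$ at $g_j$ gives
$$2a_j\eta\le A_j+M_j\ell(\eta)\qquad(\eta\ge0).$$
Taking $\eta=0$ shows that $A_j\ge0$. Multiplying by $(1-\varepsilon)^2$ shows that, on $E$,
$$2\nu_j\eta\le A_j+(1-\varepsilon)K_j\ell(\eta).$$
Lemma 8 now gives
$$\mathbb E[b_{\nu_j,K_j}(H_j)^2\mid K,u]\le e^{A_j}\,\mathbb E R^{-(1-\varepsilon)K_j}=e^{A_j}\frac{K_j+1}{\varepsilon K_j+1}\le\frac{e^{A_j}}\varepsilon.$$
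Using $K_j\le(1+\varepsilon)M_j$ on $E$, then $M_j\ell(g_j)\le2a_jg_j$, and finally (5), we obtain
$$\begin{aligned}\mathbb E[Z_\nu^2\mid u]&\le2\varepsilon^{-J}\exp\Big(\sum_jA_j+(1+\varepsilon)\sum_jM_j\ell(g_j)-m\Lambda_\varepsilon(g)\Big)\\&\le2\varepsilon^{-J}\exp\big(2(1+\varepsilon)\langle a,g\rangle-m\Lambda_\varepsilon(g)\big)\le2\varepsilon^{-J}n^{1-\varepsilon}.\qquad∎\end{aligned}$$

### B.4 Indistinguishable histories

Call a label function $\mu$ a *profile*. Given a prior on profiles, the *mixture experiment* assigns an independent profile to each of the $n+1$ inputs. In this experiment, the new input's profile is independent of everything that the procedure sees.

**Lemma 9.** *Cut $[0,1]$ into $I$ equal cells, and let $\mu^{(I)}$ use an independent draw from the prior on each cell. The error probability and power in the mixture experiment are the limits, as $I\to\infty$, of their averages at $\mu^{(I)}$. In particular, a valid procedure has error at most $\alpha$ in every mixture experiment.*

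*Proof.* The two experiments can be coupled to agree unless two inputs share a cell. This has probability at most $(n+1)^2/I$. ∎

For a step function $h$, put $\mu_\varphi=\sin^2(\varphi h(w))$. We identify a sub-probability measure $\pi$ on $[0,\infty)$ with the prior that draws $\mu_\varphi$ according to $\pi$ and gives the missing mass to the profile $1$.

**Lemma 10.** *Fix $s>1$, and take $\mathcal H$ from Lemma 7 with $s_0:=(1-\varepsilon)^{-3}<s$. For all large $n$ and all $m,B$, there is an $h\in\mathcal H$ with the following property. Suppose that*
$$\int\cos(2k\varphi)\,d(\pi_0-\pi_1)=0\qquad\text{for all integers }0\le k\le d:=sD\|h\|.$$
*Then there is a prior $\pi_*$ such that:*

(a) *its profiles have hit rate at least $c_0\min\{1,(\log n/D)^2\}$;*

(b) *the priors $\tilde\pi_i=(1-1/\log n)\pi_i+\pi_*/\log n$, for $i=0,1$, generate histories at total variation distance $o(1)$.*

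*The constant $c_0>0$ and the $o(1)$ depend only on $s$, $\varepsilon$ and the shape.*

*Proof.* Take $h$ and $y$ from Lemma 7(b), so that
$$\log n+m\Lambda(yh)\le2(s_0/s)\,yd.\tag{6}$$
In particular, $yd\ge\frac12\log n\ge1$.

Define an even function $\psi$ by $\psi(x)=\operatorname{sech}(yx)$ for $x\ge d$, extended to $[0,d]$ by its tangent at $d$. Since $\operatorname{sech}$ is convex on $[1,\infty)$, the function $\psi$ is convex on $(0,\infty)$ and decreases to zero. By Pólya's criterion, $\psi(x)=\int\cos(2xv)\,\omega(dv)$ for a symmetric positive measure $\omega$. Its mass is
$$\psi(0)\le2(1+yd)e^{-yd}.$$

Fix one input's candidates and labels, and let $h_1,\dots,h_m$ be the values of $h$ at the candidates. The likelihood of the labels under $\mu_\varphi$ is
$$\mathcal L(\varphi)=\prod_{i=1}^m\sin^{2Y_i}(\varphi h_i)\cos^{2(1-Y_i)}(\varphi h_i).$$
Since $h$ is integer-valued, this is a finite real combination of the functions $\cos(2k\varphi)$. With $\Delta=\pi_0-\pi_1$, we claim that
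$$\int\mathcal L\,d\Delta=\iint\operatorname{Re}\mathcal L(\varphi+v+\mathrm iy/2)\,\omega(dv)\,\Delta(d\varphi).\tag{7}$$
Indeed, the inner integral multiplies $\cos(2k\varphi)$ by $\psi(k)\cosh(yk)$. This factor equals one for $k>d$, and $\Delta$ annihilates the other terms.

For real $\varphi$,
$$|\sin((\varphi+\mathrm iy/2)h)|^2+|\cos((\varphi+\mathrm iy/2)h)|^2=\cosh(yh).$$
Consequently, $|\mathcal L(\varphi+\mathrm iy/2)|$ equals $\prod_i\cosh(yh_i)$ times the likelihood under the profile
$$\mu^*_\varphi=\frac12\Big(1-\frac{\cos(2\varphi h)}{\cosh(yh)}\Big).$$

Let $\pi_*$ be the law of $\mu^*_{\varphi+v}$, where $\varphi$ and $v$ are independent draws from the normalized measures $\pi_0+\pi_1$ and $\omega$. If $\pi_0=\pi_1=0$, take $\varphi=0$. Each such profile has hit rate at least $\frac12(\min_jq_j)(1-\operatorname{sech}y)$. Together with $y\ge\log n/(2sD\|h\|)$, this proves (a).

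Let $\mathcal L_*$ be the likelihood under $\pi_*$. By (7),
$$\Big|\int\mathcal L\,d\Delta\Big|\le2\psi(0)\,\mathcal L_*\prod_i\cosh(yh_i).$$
The likelihood under $\tilde\pi_1$ is at least $\mathcal L_*/\log n$. Sum over the labels, and average over the candidates using $\mathbb E_p\cosh^2(yh)=e^{\Lambda(yh)}$. The $\chi^2$-divergence between the two laws of one input's record then satisfies
$$n\chi^2\le4n(\log n)\,\psi(0)^2e^{m\Lambda(yh)}\le32\,yd\,(1+yd)^2e^{-2(1-s_0/s)yd},$$
where we used (6). This tends to zero because $yd\ge\frac12\log n$. By Pinsker's inequality, the histories are at total variation distance at most $\sqrt{n\chi^2/2}$. ∎

### B.5 Proof of Theorem 5

Let $\mathcal F_s$ be the set of real even functions whose Fourier transform is smooth and compactly supported in $(-2s,2s)$. Extend them by $F(\infty)=0$. The constraint in (3) is equivalent to $\int F\,d(\Pi'-\Pi)=0$ for all $F\in\mathcal F_s$. It is therefore weakly closed, and the maximum in (3) is attained.

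**Validity.** Let $G^*$ be the law of $u(C)$. Lemma 4 and Markov's inequality give $\mathbb P(G^*\notin\mathcal K)\le\delta$. If $G^*\in\mathcal K$, then $U_k\ge\mathbb E(1-r(C))^k$ for every $k$. The batch size is independent of the new input and its candidates, so the conditional error on this event is at most $\alpha-\delta$.

**Part (i).** Fix $F\in\mathcal F_s$, and put $\Phi(x)=F(|x|)$ on $\mathbb R^J$. This is a Schwartz function. Since $F$ is even, $\Phi$ has the entire extension $F((\sum_jz_j^2)^{1/2})$. The inequality $|\operatorname{Im}(\sum_jz_j^2)^{1/2}|\le|\operatorname{Im}z|$ shows that $|\Phi(z)|=O(e^{2s|\operatorname{Im}z|})$. By the Paley–Wiener theorem, $\hat\Phi$ is supported in the ball of radius $2s$.

Let $x(\varphi)_j=D\sqrt{q_j}\,\varphi_j$, and define
$$f(\varphi)=\sum_{l\in\mathbb Z^J}\Phi\big(x(\varphi+\pi l)\big).$$
With $u_j=\sin^2\varphi_j$, Poisson summation and evenness in each coordinate give
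$$f=\sum_{\nu\in\mathcal N}c_\nu\prod_j\cos(2\nu_j\varphi_j)=\sum_{\nu\in\mathcal N}c_\nu T_\nu(u),\qquad\max_\nu|c_\nu|=O(D^{-J}).$$
We have $|\mathcal N|\le(D+1)^J$. Hence, by Cauchy–Schwarz, whenever $G,G^*\in\mathcal K$,
$$\Big|\int f\,d(G-G^*)\Big|=O\big(\sigma/\sqrt{n\delta}\big)=O(n^{-\varepsilon/4}).$$

Next, $f-F(D\sqrt r)\to0$ uniformly on $[0,\pi/2]^J$. The terms with $l\ne0$ have arguments of norm at least a constant times $D|l|$, so their sum tends to zero. For the term $l=0$, we have $\frac2\pi|x(\varphi)|\le D\sqrt r\le|x(\varphi)|$. Moreover, $|x(\varphi)|-D\sqrt r\to0$ uniformly where $|x(\varphi)|$ is bounded. The claim follows because $F$ is uniformly continuous and vanishes at infinity.

Thus, on the event $G^*\in\mathcal K$, every weak limit $\Pi'$ of laws of $D\sqrt r$ under members of $\mathcal K$ is feasible in (3). If $k/D^2\to\kappa'\in(0,\infty)$, then $(1-r)^k-e^{-\kappa'D^2r}\to0$ uniformly on $[0,1]$. Compactness gives
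$$U_k\le\rho_s(\Pi,\kappa')+o(1)$$
on this event, with a deterministic $o(1)$. The event has probability tending to one, and both claims follow.

**Part (ii).** Let $\Pi'$ attain (3), and take $h$ from Lemma 10. Let $\pi_0$ and $\pi_1$ be the images of the finite parts of $\Pi'$ and $\Pi$ under $t\mapsto\varphi=t/(D\|h\|)$. They satisfy the hypothesis of that lemma.

Fix $t<\infty$. Since $\mathcal H$ is finite, the profile $\mu_\varphi$ satisfies $D\sqrt r\to t$. By the law of large numbers, the generated candidates satisfy
$$\prod_{i\le N}\big(1-\mu_\varphi(C,X_i)\big)\to e^{-\kappa t^2}\quad\text{in probability}.$$
If all $N$ candidates miss, then every nonempty prefix is an error. The decision is independent of the new profile, so Lemma 9 and dominated convergence give
$$\alpha\ge\rho_s(\Pi,\kappa)\,\mathbb P_{\tilde\pi_0}(S\ne\emptyset)-o(1).$$
By Lemma 10(b), the same inequality holds with $\tilde\pi_1$.

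Under $\tilde\pi_1$, the law of $D\sqrt r$ converges to $\Pi$. At $\mu^{(I)}$, the law of $D\sqrt{r(C)}$ is the empirical measure of $I$ draws from that law. For large $I$, it is within $1/n$ of that law in a metric for weak convergence, with probability at least $1-1/n$. By Lemma 9, some realization $\mu_n$ with this property has power at most $\mathbb P_{\tilde\pi_1}(S\neq\emptyset)+o(1)$. ∎

### B.6 Proof of Theorem 1

We first record the classical Chebyshev extremal pair.

**Lemma 11.** *For an integer $k\ge1$ and $v_0\in(0,1)$, there are probability laws $\pi_1$ on $[v_0,1]$ and $\pi_0$ on $\{0\}\cup[v_0,1]$ with the same first $k$ moments and with $\pi_0(\{0\})=\operatorname{sech}^2(k\operatorname{artanh}\sqrt{v_0})$.*

*Proof.* Put $T(v)=T_k\big(\frac{1+v_0-2v}{1-v_0}\big)$. There are nodes $v_0<\dots<v_k=1$ with $T(v_i)=(-1)^i$. Lagrange interpolation gives $f(0)=\sum_il_if(v_i)$ for every polynomial of degree at most $k$, where $l_i$ has sign $(-1)^i$.

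Taking $f=(1+T)/2$ shows that
$$Z:=\sum_{i\text{ even}}l_i=\frac{1+T(0)}2=\cosh^2(k\operatorname{artanh}\sqrt{v_0}).$$
Set $\pi_1=Z^{-1}\sum_{i\text{ even}}l_i\delta_{v_i}$ and $\pi_0=Z^{-1}(\delta_0+\sum_{i\text{ odd}}|l_i|\delta_{v_i})$. ∎

**Part (i).** Apply Lemma 11 with $k=m$ and $v_0=\theta$, and use the constant profiles $\mu\equiv v$. The $m$ labels at an input have the same law under both priors, however the candidates are chosen. The two powers are therefore equal. Under $\pi_0$, the error is at least $\pi_0(\{0\})$ times the power. Lemma 9 completes the proof.

**Part (ii).** By passing to subsequences, we may assume that $D\operatorname{artanh}\sqrt\theta\to\tau\in[0,\infty]$ and that $D$ either is bounded or tends to infinity. If $\tau=0$, random certification gives the required lower bound.

*Bounded $D$.* Here $\log B=o(\log n)$, so Proposition 2 gives $D=m$ eventually. We may take $m$ constant. Part (i) gives the upper bound.

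For the lower bound, fix $0<\theta'<\lim\theta$. Take $T$ as in Lemma 11 with $k=m$ and $v_0=\theta'$, and put $f=(1+T)/(1+T(0))$. Then $f\ge0$ on $[0,1]$ and $f(0)=1$. On $[\theta',1]$ we have $f\le\rho:=\operatorname{sech}^2(m\operatorname{artanh}\sqrt{\theta'})$.

Given $\gamma\in(0,\alpha)$, choose $N$ with $(1-v)^N\le f(v)+\gamma$ on $[0,1]$. The product of $wY$ over $l$ candidates at one input is unbiased for $r^l$, and is bounded by $B^m=n^{o(1)}$. So a sample mean $\hat f$ is within $\gamma$ of $\mathbb Ef(r(C))$ with probability tending to one, uniformly in $\mu$.

Return $N$ candidates with probability $\min\{1,(\alpha-\gamma)/\max\{\hat f+2\gamma,\gamma\}\}$. This is valid for large $n$. Its power on $\{r\ge\theta\}$ is at least $\min\{1,(\alpha-\gamma)/(\rho+3\gamma)\}-o(1)$. Let $\gamma\to0$ and $\theta'\to\lim\theta$.

*Diverging $D$: lower bound.* Take $a=\tau$ if $\tau<\infty$, and any $a>0$ otherwise. On $\{r\ge\theta\}$, every weak limit $\Pi$ of laws of $D\sqrt r$ is supported on $[a,\infty]$. For $0<s'<s=1-6\varepsilon$, put
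$$\rho=\operatorname{sech}^2(s'a),\qquad F(t)=\rho\cos^2\big(s'\sqrt{t^2-a^2}\big).$$
This function is even, entire of exponential type $2s'$, and bounded on $\mathbb R$.

Let $\Omega$ be an even band-limited Schwartz function with $\Omega(0)=1$. For small $\eta$, the Paley–Wiener theorem represents $F(t)\Omega(\eta t)$ as an integral of $\cos(2\xi t)$ over $\xi\in[0,s]$. Letting $\eta\to0$, we find that every $\Pi'$ feasible in (3) satisfies
$$\int_{[0,\infty)}F\,d\Pi'=\int_{[0,\infty)}F\,d\Pi\le\rho.$$

The function $z\mapsto\log\cosh\sqrt z$ is concave, so $F(t)\ge\rho^{t^2/a^2}$ on $[0,a]$. For $0<\gamma\le\rho$ and $\kappa=a^{-2}\log(1/\gamma)$, it follows that $e^{-\kappa t^2}\le F(t)+\gamma$ for all $t\ge0$. Hence $\rho_s(\Pi,\kappa)\le\rho+\gamma$.

Apply Theorem 5(i) along weakly convergent subsequences of nearly least favorable instances. This gives
$$\liminf\mathrm{Pow}(\theta)\ge\min\{1,\alpha/(\rho+\gamma)\}.$$
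Let $\gamma\to0$ and $s',s\to1$. If $\tau=\infty$, also let $a\to\infty$.

If $\tau<\infty$ and $\alpha\cosh^2\tau>3/2$, we can instead choose $s'<1$ with $\rho\in[\alpha/3,2\alpha/3)$, and take $\gamma=\alpha/3$. This proves the claim about the budget at the end of Section 3.2.

*Diverging $D$: upper bound.* We may assume that $\tau<\infty$, so $\theta=O(D^{-2})$. Fix $s>1$, take $h$ from Lemma 10, and put $\varphi_0=s\sqrt\theta/\|h\|$.

The hit rate $\mathbb E\sin^2(\varphi h(W))$ is asymptotic to $\varphi^2\|h\|^2$ as $\varphi\to0$. It is positive on $(0,\pi/2]$, because the values of $h$ have greatest common divisor one. Since $\mathcal H$ is finite, it is eventually at least $\theta$ throughout $[\varphi_0,\pi/2]$.

Apply Lemma 11 in the variable $v=\sin^2\varphi$, with $v_0=\sin^2\varphi_0$ and $k=\lceil sD\|h\|\rceil$. Since $\cos(2l\varphi)=T_l(1-2v)$, the resulting priors satisfy the hypothesis of Lemma 10. By part (a) of that lemma, all profiles of $\tilde\pi_1$ eventually have $r\ge\theta$.

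The prior $\tilde\pi_0$ gives the zero profile a mass tending to $\operatorname{sech}^2(s^2\tau)$. On that profile, every nonempty output is an error. Lemmas 9 and 10(b) therefore give $\limsup\mathrm{Pow}(\theta)\le\alpha\cosh^2(s^2\tau)$. Let $s\to1$. ∎

### B.7 Proofs of Proposition 3 and Corollary 6

For Proposition 3, use the random profile $\mathbf 1\{U\le\mu(c,x)\}$, with $U$ uniform on $[0,1]$. Since $m=1$, the history in the mixture experiment has the same law as under $\mu$. A nonempty list contains no hit exactly when the new input's $U$ exceeds $\max_{x\in S}\mu(C,x)$. Lemma 9 gives the claim. ∎

For Corollary 6, multiply each historical label by an independent $\mathrm{Bernoulli}(\hat w/\hat B)$ variable. At each input, the new labels are i.i.d. with mean
$$\tilde r=\frac1{\hat B}\int\hat w\mu\,dp\ \in\ \Big[\frac r{\Gamma\hat B},\ r\Big].$$
They form an unshifted history with hit rate $\tilde r$.

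Without shift, the procedures in Appendix B.6 choose the batch size from the labels alone. Run them at threshold $\theta/(\Gamma\hat B)$, and return that many generated candidates. Validity is preserved because $r\ge\tilde r$. The power bound follows from Theorem 1, since Proposition 2 gives $D\sim\sqrt{m\log n}$ for this unshifted history. ∎
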